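# Tight bounds for hit-and-run optimization of ill-conditioned convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-and-run search minimizes a function $f:\mathbb R^n\to\mathbb R$ by repeatedly drawing a uniformly random line through its current point and searching along it. Jägersküpper showed that the expected convergence rate exceeds $1-1/n$ for every line search, and that $b$ halvings of the approximation error take $\Omega(bn)$ steps. A line search that knows the optimum attains this order.

We determine the cost when the optimum has to be found and $f$ is smooth and strongly convex with a large condition number $\kappa$. For $n\ge4$ and $\kappa\ge Cn^3$, we construct a random function of this kind on which every hit-and-run method converges at best at the rate $1-C/(n^2\ln(\kappa/n^3))$. Here $C$ is an absolute constant. The method may have unlimited memory and may see all values of $f$ on each of its lines. For $b\ge\log_2\kappa$, it needs $\Omega(bn^2\log(\kappa/n^3))$ steps for $b$ halvings, except with probability $e^{-\Omega(bn)}$.

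A hit-and-run method with at most two $f$-evaluations per step matches this bound when $\kappa\ge Cn^{3+\eta}$ for a fixed $\eta>0$. For normalized smooth convex functions and accuracy $\varepsilon\le n^{-3-\eta}/C$ in function value, the optimal worst-case expected number of steps is $\Theta(n^2\log^2(1/\varepsilon))$.

## 1 Introduction

When a method for minimizing $f:\mathbb R^n\to\mathbb R$ converges linearly, its usefulness in high dimensions depends on how quickly its rate approaches one as $n$ grows. At the rate $1-1/M$, each halving of the distance from the optimum $x^*$ costs about $M$ steps. This paper determines the order of $M$ for hit-and-run direct search on ill-conditioned convex functions.

Jägersküpper (2007a) proved that one hit-and-run step reduces the distance from $x^*$ by an expected factor larger than $1-1/n$. He also proved that, for $b$ polynomial in $n$, more than $0.4\,bn$ steps are needed for $b$ halvings with probability $1-\exp(-\Omega(n^{1/3}))$. The reason is geometric: a random line passes hardly closer to $x^*$ than the current point does.

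As a statement about every single function, this has the best possible order, since a method can have the optimum of that function built in. A larger bound must therefore use that $f$ is unknown. The question is how the geometric cost of moving combines with the cost of learning where to move. We show that the two costs multiply.

Let $\mathcal F_n(\kappa)$ be the class of functions on $\mathbb R^n$ that have a 1-Lipschitz gradient, are $(1/\kappa)$-strongly convex, and have their minimizer within distance 1 of the starting point. The class $\mathcal F_n(\infty)$ is defined likewise with plain convexity. Throughout, $n\ge4$, and $c,C$ denote positive absolute constants. The results are the following.

- Let $\kappa\ge Cn^3$ and $M=n^2\ln(\kappa/n^3)$. There is one distribution on $\mathcal F_n(\kappa)$ under which every hit-and-run method almost surely has rate at least $1-C/M$. For $b\ge\log_2\kappa$, the method achieves $b$ halvings within $cbM$ steps with probability at most $e^{-cbn}$ (Theorem 6).
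- Fix $\eta>0$. For $\kappa\ge Cn^{3+\eta}$ and $b\ge\log_2\kappa$, the best hit-and-run method for $\mathcal F_n(\kappa)$ needs $\Theta(bn^2\log\kappa)$ expected steps, in the worst case, to come within $2^{-b}$ of $x^*$ (Corollary 8).
- For $\mathcal F_n(\infty)$ and accuracy $\varepsilon\le n^{-3-\eta}/C$ in function value, the corresponding number is $\Theta(n^2\log^2(1/\varepsilon))$ (Corollary 8). So even in a fixed dimension, no hit-and-run method converges linearly in function value uniformly over this class.

Lower bounds for derivative-free convex optimization have advanced considerably of late. The classical bound of Nemirovsky and Yudin (1983) is $\Omega(n\log(1/\varepsilon))$ at high accuracy. For Lipschitz convex functions, Kerger (2026) proved that deterministic methods need $\Omega(n^2/\log n)$ exact evaluations, and Zhang, Zhang, Qi, and Lin (2026) obtained this order for randomized methods. For smooth strongly convex functions at high accuracy, Wu et al. (2026) proved $\Omega(n\min\{\sqrt\kappa,(n/\log n)^{1/3}\})$ for deterministic methods with bounded queries. Dorn et al. (2026) proved $\Omega(n\min\{n,\sqrt\kappa,\varepsilon^{-1/2}\})$ for randomized methods. With a separate nested construction they also proved $\Omega(n\log(1/\varepsilon))$ for fixed $\kappa>1$.

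These results count single evaluations at freely chosen points, and they do not bound the number of line searches when a line search may evaluate $f$ arbitrarily often. Ours count line searches, and hence also evaluations if each line search makes at least one. They are specific to hit-and-run. This is unavoidable, because with freely chosen directions $O(n^2\log(1/\varepsilon))$ steps suffice (Section 4).

## 2 The Framework for Hit-and-Run Methods

Search along random directions goes back to the early evolution strategies. Jägersküpper (2007b) gave related lower bounds for direct search with isotropic sampling. On the positive side, Stich, Müller, and Gärtner (2013) showed that minimizing $f$ along each random line, which they call Random Pursuit, takes $O(n\kappa\log(1/\varepsilon))$ steps on smooth strongly convex functions.

We use the framework of Jägersküpper (2007a) and give the line search everything that evaluations on its line could reveal. A *hit-and-run method* starts at $x_0=0$ and does the following for $t=1,2,\dots$

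1. A direction $u_t$ is drawn uniformly from the unit sphere, independently of $f$ and of the past. It defines the line $L_t=x_{t-1}+\mathbb Ru_t$.
2. The method receives $u_t$ and the whole function $\lambda\mapsto f(x_{t-1}+\lambda u_t)$.
3. The method chooses $\lambda_t$ and moves to $x_t=x_{t-1}+\lambda_tu_t$.

The step $\lambda_t$ may be any Borel function of a private random seed and of everything received so far. In particular, the method may stay where it is or move uphill. It may know $n$, $\kappa$, the desired accuracy, and the distribution from which $f$ is drawn.

We write $|\cdot|$ for the Euclidean norm and $d_t=|x_t-x^*|$ for the approximation error. The runtimes of interest are
$$T_b=\min\{t: d_t\le2^{-b}\},\qquad S_\varepsilon=\min\{t: f(x_t)-\min f\le\varepsilon\}.$$
Since $d_0\le1$, halving the initial error $b$ times takes at least $T_b$ steps.

## 3 Lower Bound for Arbitrary Line Searches

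Put $m=\lfloor n/2\rfloor$ and $k=n-m$, and write $x=(y,z)\in\mathbb R^m\times\mathbb R^k$. The hard function has a narrow valley around the subspace $z=0$. At each scale it hides $m$ signs, which can be observed only inside the valley. Finding them takes $\Omega(n)$ visits to different places in the valley. Random lines run across the valley, so a new place can be reached only by leaving the valley and returning, which takes $\Omega(n\log(\kappa/n^3))$ steps.

We begin with this last claim. It builds on Jägersküpper's observation that a step reduces a distance at best by the sine of a random angle.

**Lemma 1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $N=\lfloor\frac n{16}\ln\frac1\delta\rfloor$. Consider $N$ consecutive steps of any hit-and-run method on any function, after any fixed history. With probability at least $1-e^{-n}$, the following holds for all $w>0$: any two points on these $N$ lines that satisfy $|z|\le w$ are at most $w/\delta^4$ apart.*

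*Proof.* Number the steps $1,\dots,N$, and write $x_t=(y_t,z_t)$. Let $A_t$ be the length of the $z$-part of $u_t$, and let $R_t$ be the sine of the angle between this part and $z_{t-1}$. If $z_{t-1}=0$, measure the angle against a fixed nonzero vector. Let $U$ be the matrix with columns $u_1,\dots,u_N$. We first show that, with probability at least $1-e^{-n}$,
$$\prod_tR_t\ge\delta,\qquad \min_tA_t\ge\delta,\qquad \|U\|_{\rm op}\le1/\delta.\tag{1}$$

Given the past, $R_t^2$ has the Beta distribution with parameters $\frac{k-1}2$ and $\frac12$. Put $\alpha=(k-1)/4\ge1/4$. The inequality $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$, used at $s=2\alpha$ and $s=\alpha+\frac12$, gives
$$\mathsf E[R_t^{-2\alpha}\mid\text{past}]=\frac{\Gamma(\alpha)\,\Gamma(2\alpha+\frac12)}{\Gamma(\alpha+\frac12)\,\Gamma(2\alpha)}\le\sqrt{2+1/\alpha}<e.$$
Since $2\alpha\ge n/8$, Markov's inequality shows that the first condition in (1) fails with probability at most $e^N\delta^{n/8}\le\delta^{n/16}$.

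The density of $A_t^2$ is proportional to $s^{k/2-1}(1-s)^{m/2-1}$. Comparing its integrals over $[0,\delta^2]$ and $[0,\frac12]$ gives $\mathsf P\{A_t<\delta\}\le2^{n/2}\delta^k$. So the second condition fails with probability at most $N(2\delta)^{n/2}$.

For a unit vector $v$, the even moments of $\sqrt n\langle u_t,v\rangle$ are at most those of a standard Gaussian. Hence $\mathsf E\exp(n\langle u_t,v\rangle^2/4)\le\sqrt2$. The unit sphere has a $\frac12$-net of at most $5^n$ points, and $\|U\|_{\rm op}\le2\max_v|U^\top v|$ with the maximum taken over this net. So the third condition fails with probability at most $5^n2^{N/2}\exp(-n/(16\delta^2))$. For small $\delta_0$, each of the three failure probabilities is at most $e^{-n}/3$.

Now assume (1). Let $p\in L_a$ and $p'\in L_{a'}$, with $a\le a'$, both satisfy $|z|\le w$. If $a=a'$, then $|p-p'|\le2w/\delta$. So let $a<a'$.

Every point of $L_t$ satisfies $|z|\ge R_t|z_{t-1}|$. Working backwards from $p'$, we find $|z_t|\le Z:=w/\delta$ for $a\le t<a'$. In particular, $|p-x_a|$ and $|p'-x_{a'-1}|$ are at most $2Z/\delta$. For $a<t<a'$,
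$$|z_t|^2-|z_{t-1}|^2\ \ge\ \lambda_t^2A_t^2-2|\lambda_t|A_tZ\sqrt{1-R_t^2}\ \ge\ \tfrac12\lambda_t^2A_t^2-2Z^2(1-R_t^2).$$
Sum over these $t$ and use $\sum(1-R_t^2)\le-\sum\ln R_t^2\le2\ln(1/\delta)$. This gives
$$\sum_{a<t<a'}\lambda_t^2\le(Z/\delta)^2\bigl(2+8\ln(1/\delta)\bigr).$$
As $x_{a'-1}-x_a=\sum_{a<t<a'}\lambda_tu_t$, the bound on $U$ yields
$$|p-p'|\le\frac{4w}{\delta^2}+\frac w{\delta^3}\sqrt{2+8\ln(1/\delta)}\le\frac w{\delta^4}$$
for small $\delta_0$. ∎

Next we bound what one visit reveals, by means of a guessing game. Set
$$\rho=\frac1{32m},\qquad Q=\max\{1,\lfloor m/100\rfloor\}.$$
Draw signs $s_i\in\{\pm1\}$ and offsets $\theta_i\in[\frac12,\frac34]$ for $i=1,\dots,m$, all uniformly and independently. For $v\in\mathbb R^m$ let
$$\ell_i(v)=\theta_i-s_iv_i,\qquad I(v)=\{i:\ell_i(v)\ge\max\nolimits_{i'}\ell_{i'}(v)-\rho\}.$$
In each of $Q$ rounds a player names a point $v$. The reply consists of $I(v)$ and the pairs $(s_i,\theta_i)$ for $i\in I(v)$. The player *wins* if one of the named points satisfies $s_iv_i>0$ for all $i$.

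The random offsets keep the player from arranging many near-ties. The first half of the following proof is a compression argument in the manner of Littlestone and Warmuth (1986).

**Lemma 2.** *Every player, deterministic or randomized, wins with probability at most $\min\{\frac14,2e^{-m/200}\}$.*

*Proof.* We may fix the player's randomness, and we extend the strategy arbitrarily to inconsistent sequences of replies. If $Q=1$, the probability is at most $2^{-m}$, and $m\ge2$. So let $Q\ge2$, which means $m\ge200$. Let $V$ be the set of all indices that occur in a reply.

Fix a nonempty set $V_0$ with $|V_0|\le2Q$. Consider the modified play in which replies are computed as if only the indices in $V_0$ existed. Its points are independent of the signs outside $V_0$, and it coincides with the true play if $V=V_0$. There are at most $(50e)^{m/50}$ such sets, so
$$\mathsf P\{\text{win},\ |V|\le2Q\}\le(50e)^{m/50}\,Q\,2^{-(m-2Q)}\le2^{-m/2}.$$

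Now suppose $|V|>2Q$. Mark one maximizing index in each round. Then $V$ contains a set $E$ of $Q$ unmarked indices. For $i\in E$, let $a(i)$ be the first round whose reply contains $i$. The point $v$ named in that round satisfies
$$\max_{i'\notin E}\ell_{i'}(v)-\rho\ \le\ \ell_i(v)\ \le\ \max_{i'\notin E}\ell_{i'}(v).\tag{2}$$

Fix a candidate pair $(E,a(\cdot))$. Consider the modified play whose reply in round $a$ is computed from the indices outside $E$ and from those $i\in E$ with $a(i)\le a$. If the pair arises from the true play as above, the two plays coincide, by induction on the round.

Condition on all signs and on the offsets outside $E$, and expose the remaining offsets in order of $a(i)$. In the modified play, the point of round $a(i)$ is determined before $\theta_i$ is exposed. Condition (2) then confines $\theta_i$ to a known interval of length $\rho$. So (2) holds for all $i\in E$ with probability at most $(4\rho)^Q$. There are at most $\binom mQQ^Q\le(em)^Q$ candidate pairs, and therefore
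$$\mathsf P\{|V|>2Q\}\le(4e\rho m)^Q=(e/8)^Q\le e^{-Q}.$$
Since $Q\ge\max\{2,m/200\}$, the sum $2^{-m/2}+e^{-Q}$ obeys both claimed bounds. ∎

We now build a function that contains one copy of this game at every scale. Hiding sign vectors in nested boxes is the idea behind the classical bound of Nemirovsky and Yudin (1983); see Braun, Guzmán, and Pokutta (2017) for a distributional version. Smoothing a hard function by a local infimal convolution follows Guzmán and Nemirovski (2015). What is added here is the valley, together with the offsets that limit the yield of a visit.

Let $\kappa\ge Cn^3$, and put
$$K=\sqrt{\frac{\kappa-1}{1536\,m}},\qquad\delta=\Bigl(\frac{640\,m}K\Bigr)^{1/4},\qquad N=\Bigl\lfloor\frac n{16}\ln\frac1\delta\Bigr\rfloor.$$
For large $C$ we have $\delta\le\delta_0$ and $\ln(1/\delta)\ge\frac1{10}\ln(\kappa/n^3)$. Moreover,
$$\frac1K\le\frac\rho4,\qquad\frac5{K\delta^4}=\frac\rho4,\qquad QN=\Omega\bigl(n^2\ln(\kappa/n^3)\bigr).\tag{3}$$
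We use the norm $\|(y,z)\|=\max\{|y|_\infty,K|z|\}$. It satisfies $\|x\|\le K|x|$ and $|x|^2\le(m+1)\|x\|^2$.

For $j=0,1,2,\dots$, let $\xi_j=(s_{j,i},\theta_{j,i})_{i\le m}$ be independent copies of the game's data. Denote the associated functions and index sets by $\ell_{j,i}$ and $I_j(\cdot)$. Define scales and centers by
$$r_j=64^{-j},\qquad o_0=0,\qquad o_{j+1}=o_j+r_j(s_j,0),\qquad o_\infty=\lim_jo_j.$$
Let $v_j(x)$ be the $y$-part of $(x-o_j)/r_j$, and let $D_j(x)=\|x-o_j\|/r_j$. Put
$$H_j(x)=\max\Bigl\{\max_i\ell_{j,i}(v_j(x)),\ 2D_j(x)-3\Bigr\},\qquad G_j(x)=r_j^2H_j(x)+\frac{|x-o_j|^2}{256\,m}.$$

Let $F_j=\max_{l\le j}G_l$ and $F_\infty=\sup_lG_l$. For $I\subseteq\{1,\dots,m\}$, define $F_{j,I}$ like $F_j$, except that only the terms $\ell_{j,i}$ with $i\in I$ are kept in $H_j$. The term $2D_j-3$ is always kept. Finally, let $f_j$, $f_\infty$, and $f_{j,I}$ be the Moreau envelopes
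$$x\mapsto\min_p\bigl\{F(p)+6K^2|x-p|^2\bigr\}$$
of $F=F_j$, $F_\infty$, and $F_{j,I}$. We call the minimizer $p$ the *proximal point* of $x$. It satisfies $12K^2(x-p)\in\partial F(p)$.

Two sets matter at scale $j$:
$$B_j=\{x:D_j(x)\le5\},\qquad W_j=\{x\in B_j: s_{j,i}\,v_j(x)_i\ge\tfrac18\text{ for all }i\}.$$
The set $B_j$ is the relevant piece of the valley, and $W_j$ is the part of it in which all signs are right.

**Lemma 3.**

(a) *We have $B_{j+1}\subseteq W_j\subseteq B_j$. On $B_j$ we have $G_j\le8r_j^2$, and $G_l<0$ for all $l<j$.*

(b) *If $H_j(x)\ge\frac14$, then $G_l(x)\le G_j(x)$ for all $l>j$.*

(c) *The function $f(x)=f_\infty(2\sqrt m\,x)/(48mK^2)$ belongs to $\mathcal F_n(\kappa)$ and has minimum $0$.*

*Proof.* (a) For $x\in B_{j+1}$, the vector $(x-o_j)/r_j$ is within $5/64$ of $(s_j,0)$ in the norm $\|\cdot\|$. Hence $x\in W_j$ and $H_j(x)\le\frac34-\frac{59}{64}=-\frac{11}{64}$. The quadratic term of $G_j(x)$ is less than $r_j^2/64$, so $G_j(x)<0$. Since the sets $B_j$ are nested, this proves the claim for $l<j$. On $B_j$ we have $H_j\le7$, and the quadratic term is less than $r_j^2$.

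(b) Write $H=H_j(x)$ and $D=D_j(x)$. We have $\|o_l-o_j\|\le2r_j$ and $H_l\le2D_l+1$. Hence
$$r_l^2H_l(x)\le2r_l\|x-o_l\|+r_l^2\le\frac{r_j^2}{64}(2D+5).$$
The $z$-part of $o_l-o_j$ vanishes, so $|x-o_l|^2-|x-o_j|^2\le4mr_j^2(1+D)$. Together these give
$$G_l(x)-G_j(x)\le r_j^2\Bigl(\frac{3D+6}{64}-H\Bigr).$$
From $D\le(H+3)/2$ and $H\ge\frac14$ we get $3D+6\le44H$, so the right-hand side is negative.

(c) For each $x$, the values $G_l(x)$ converge to $|x-o_\infty|^2/(256m)$. So $F_\infty$ is finite and nonnegative. The point $o_\infty$ lies in every $B_j$, and (a) gives $F_\infty(o_\infty)=0$. Like every $G_l$, the function $F_\infty$ is strongly convex with modulus $1/(128m)$.

We use the standard properties of the Moreau envelope (see Bauschke and Combettes, 2017). If $F$ is $\mu$-strongly convex, then $\min_p\{F(p)+\frac\Lambda2|x-p|^2\}$ has the same minimizer and minimum as $F$, has a $\Lambda$-Lipschitz gradient, and is $(1/\mu+1/\Lambda)^{-1}$-strongly convex. With $\Lambda=12K^2$, the ratio of these two constants is $1536mK^2+1=\kappa$. The rescaling makes the gradient 1-Lipschitz. It also puts the minimizer in the unit ball, because $|o_\infty|\le2\sqrt m$. ∎

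The function in (c) is our hard instance. A dilation does not change the distribution of the directions, so we may analyze methods running on $f_\infty$ instead. The next lemma says which data a value of $f_\infty$ can depend on. Its identities are exact, so the precision of the evaluations plays no role.

**Lemma 4.**

(a) *If $x\notin W_j$, then $f_\infty(x)=f_j(x)\ge r_j^2/4$.*

(b) *If $x\notin B_j$, then $f_j(x)=f_{j,I}(x)$ for every $I$.*

(c) *If $|v_j(x)-v|_\infty\le\rho/4$, then $f_j(x)=f_{j,I}(x)$ for $I=I_j(v)$.*

*Proof.* We use two observations. First, if $F\le F'$ everywhere and $F(p)=F'(p)$ at the proximal point $p$ of $x$ for $F$, then the two envelopes agree at $x$.

Second, if $p$ is the proximal point of $x$ for some $F_{j,I}$, then
$$D_j(p)\le4\quad\Longrightarrow\quad|x-p|\le r_j/K\ \text{ and }\ x\in B_j.\tag{4}$$
Indeed, the Euclidean ball of radius $r_j/K$ around such a $p$ lies in $B_j$. On this ball $-3r_j^2\le F_{j,I}\le8r_j^2$, by the definition and Lemma 3(a). So every subgradient at $p$ has length at most $11Kr_j$. Applying this to $12K^2(x-p)$ gives (4).

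(a) Let $p$ be the proximal point of $x$ for $F_j$. Suppose $H_j(p)<\frac14$. Then $D_j(p)<2$, and $s_{j,i}v_j(p)_i>\frac14$ for all $i$. By (4) and $K\ge8$ we would have $x\in W_j$. So $H_j(p)\ge\frac14$. Lemma 3(b) now gives $F_\infty(p)=F_j(p)$, and $f_j(x)\ge G_j(p)\ge r_j^2/4$.

(b) and (c). Let $p$ be the proximal point of $x$ for $F_{j,I}$. It suffices to show $F_{j,I}(p)=F_j(p)$. If $D_j(p)>4$, this holds because
$$\ell_{j,i}(v_j(p))\le D_j(p)+\tfrac34<2D_j(p)-3\quad\text{for all }i.$$
If $D_j(p)\le4$, then (4) excludes the situation of (b). In the situation of (c), (3) and (4) give $|v_j(p)-v|_\infty\le\rho/2$. So every index that maximizes $\ell_{j,i}(v_j(p))$ belongs to $I_j(v)$. ∎

These pieces combine into a lower bound for a single scale.

**Lemma 5.** *Fix $\xi_0,\dots,\xi_{j-1}$, the seed of the method, and a finite history. Draw $\xi_j$ and continue the run for $QN$ steps with fresh directions, answering according to $f_j$. The probability that one of these $QN$ lines meets $W_j$ is at most $\min\{\frac12,3e^{-m/200}\}$.*

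*Proof.* Split the steps into $Q$ windows of length $N$. Apply Lemma 1 to each window, conditionally on $\xi_j$ and the past, with $w=5r_j/K$. By (3), the following event has probability at least $1-Qe^{-n}$: within each window, any two points of $B_j$ on the window's lines are at most $\rho r_j/4$ apart.

We describe a player for the game with data $\xi_j$. The player uses the directions as private randomness and simulates the method, playing one round per window. Note that $B_j$, the map $v_j$, and the function $f_{j,\emptyset}$ do not depend on $\xi_j$.

As long as the lines of the current window miss $B_j$, the player answers according to $f_{j,\emptyset}$. When a line first meets $B_j$, the player takes the midpoint $p$ of the intersection and names $v=v_j(p)$. The reply determines $f_{j,I_j(v)}$, which the player uses for this line and for the rest of the window. If no line of the window meets $B_j$, the player names $0$.

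On the event above, the simulation coincides with the true run, by induction on the steps and Lemma 4(b),(c). If in addition some line meets $W_j$, then the point named in its window satisfies $s_{j,i}v_i\ge\frac18-\frac\rho4>0$ for all $i$, and the player wins. The claim follows from Lemma 2 and $Qe^{-n}\le\min\{\frac14,e^{-m/200}\}$. ∎

It remains to add up the scales. Consider the run on $f_\infty$, and let $\tau_j$ be the first $t\ge1$ for which $L_t$ meets $W_j$. By Lemma 3(a), $\tau_0\le\tau_1\le\cdots$.

By Lemma 4(a), the runs on $f_\infty$ and on $f_j$ produce the same lines up to and including $L_{\tau_j}$. So $\tau_j$ is a stopping time for the directions once the seed and $\xi_0,\dots,\xi_j$ are given. Let $\mathcal H_j$ be the $\sigma$-field generated by the seed, $\xi_0,\dots,\xi_j$, $\tau_j$, and the directions up to step $\tau_j$. These $\sigma$-fields increase with $j$. Given $\mathcal H_j$, on the event $\tau_j<\infty$, the line $L_{\tau_j}$ is fixed, while the later directions and $\xi_{j+1},\xi_{j+2},\dots$ have their original independent distributions.

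Lemma 5 does not cover the line $L_{\tau_j}$, whose direction has been conditioned on. We spend one scale on it. In the coordinates $v_{j+1}$, a fixed line passes through at most $m+1$ open orthants. So $L_{\tau_j}$ meets $W_{j+1}$ with conditional probability at most $(m+1)2^{-m}\le\frac34$.

Condition also on $\xi_{j+1}$, and suppose that $L_{\tau_j}$ misses $W_{j+1}$. Then the values on this line are those of $f_{j+1}$, so the history through step $\tau_j$ is fixed. Until a line meets $W_{j+2}$, all further answers are those of $f_{j+2}$. Lemma 5 therefore applies at scale $j+2$. On the event $\tau_j<\infty$ we obtain
$$\mathsf P\{\tau_{j+2}\le\tau_j+QN\mid\mathcal H_j\}\le\min\Bigl\{\tfrac78,\ (m+1)2^{-m}+3e^{-m/200}\Bigr\}\le e^{-\gamma n}\tag{5}$$
for an absolute constant $\gamma>0$.

Let $J\ge1$. Call $i\in\{0,\dots,J-1\}$ *fast* if $\tau_{2i+2}\le\tau_{2i}+QN<\infty$. By (5), any $h$ specified indices are all fast with probability at most $e^{-\gamma nh}$. Choose an absolute constant $\beta\in(0,\frac12]$ with $\beta\ln(e/\beta)\le\gamma$. If $\tau_{2J}\le\beta JQN$, then at most $\beta J$ indices are not fast. There are at most $(e/\beta)^{\beta J}\le e^{\gamma J}$ possibilities for the set of these indices. Since $n\ge4$,
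$$\mathsf P\{\tau_{2J}\le\beta JQN\}\le e^{\gamma J-\gamma nJ/2}\le e^{-\gamma nJ/4}.\tag{6}$$
This leads to the main result.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge4$, $\kappa\ge Cn^3$, and $M=n^2\ln(\kappa/n^3)$. There is a random function $f\in\mathcal F_n(\kappa)$ on which every hit-and-run method satisfies:*

(a) *$\mathsf P\{S_\varepsilon\le cbM\}\le e^{-cbn}$ for all real $b\ge24$, where $\varepsilon=2^{-b}/\kappa$;*

(b) *$\mathsf P\{T_b\le cbM\}\le e^{-cbn}$ for all real $b\ge\log_2\kappa$;*

(c) *$\mathsf E[d_t]\ge e^{-Ct/M}/(2\kappa)$ for all $t$, and almost surely*
$$\liminf_{t\to\infty}d_t^{1/t}\ \ge\ 1-\frac C{n^2\ln(\kappa/n^3)}.$$

*Probabilities and expectations are over $f$, the directions, and the seed.*

*Proof.* Take $f$ from Lemma 3(c).

(a) Let $J=\lfloor b/24\rfloor\ge b/48$, so that $r_{2J}^2=2^{-24J}\ge2^{-b}$. Before step $\tau_{2J}$, no iterate of the run on $f_\infty$ lies in $W_{2J}$. This includes the starting point, as $0\notin W_0$. By Lemma 4(a) and $48mK^2\le\kappa/32$, the corresponding values of $f$ are at least $8r_{2J}^2/\kappa>\varepsilon$. So $S_\varepsilon\ge\tau_{2J}$, and the claim follows from (3) and (6).

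(b) We may assume $C\ge2^{24}$, so that $b\ge24$. If $d_t\le2^{-b}$, then $f(x_t)\le4^{-b}/2\le2^{-b}/\kappa$. Hence $T_b\ge S_\varepsilon$ with $\varepsilon$ as in (a).

(c) Apply (b) with $b=\log_2\kappa+t/(cM)$. This gives
$$\mathsf P\{d_t\le2^{-t/(cM)}/\kappa\}\le e^{-cn\log_2\kappa}\,e^{-nt/M}.$$
Enlarge $C$ so that $C\ge1/c$ and the right-hand side is at most $\frac12$. The bound on $\mathsf E[d_t]$ follows. The right-hand side is summable in $t$, so the Borel–Cantelli lemma gives $\liminf d_t^{1/t}\ge e^{-C/M}\ge1-C/M$. ∎

## 4 Matching Upper Bound

To see that Theorem 6 has the right order, we run the center-of-gravity method of Levin (1965) and Newman (1965) inside the hit-and-run framework. Let $f\in\mathcal F_n(\infty)$, with a minimizer $x^*$ in the unit ball. Let $0<\varepsilon\le\frac12$ and $\sigma=\varepsilon/12$. Note that $|\nabla f|\le3$ on the ball of radius 2.

We need two subroutines. Both are randomized Kaczmarz iterations (cf. Strohmer and Vershynin, 2009), and the second is the gradient-sketching update of Hanzely, Mishchenko, and Richtárik (2018) with finite differences. They rest on the identity $\mathsf E|v-\langle v,u\rangle u|^2=(1-1/n)|v|^2$ for a uniform unit vector $u$.

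*Walking.* To approach a known point $p$ at distance at most 3, move in each step to the point of the line nearest to $p$. Stop when the distance is at most $\sigma$. The probability of not having stopped after $i$ steps is at most $9e^{-i/n}/\sigma^2$. So the expected number of steps is $O(n\log(1/\sigma))$.

*Probing.* To estimate the gradient at the current point $x$, where $|x|\le2$, stay at $x$ and start with $g=0$. In the $i$th step, with direction $u$ and $h_i=2^{-i}\sigma$, update
$$g\leftarrow g+\Bigl(\frac{f(x+h_iu)-f(x)}{h_i}-\langle g,u\rangle\Bigr)u.$$
The update projects the error $g-\nabla f(x)$ onto $u^\perp$ and adds a vector of length at most $h_i/2$. Let $P_i$ be the product of the first $i$ projections, which the method knows, and let $\|\cdot\|_F$ be the Frobenius norm. After $i$ steps the error is at most $3\|P_i\|_F+\sigma/2$. Stop when $\|P_i\|_F\le\sigma/6$, so that $|g-\nabla f(x)|\le\sigma$. Since $\mathsf E\|P_i\|_F^2=n(1-1/n)^i$, this takes $O(n\log(n/\sigma))$ expected steps.

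The method maintains a convex body, initially the unit ball. In each round it walks to the centroid $p$ of the body and probes at the point $x$ that it reaches. This yields $f(x)$ and a vector $g$ with $|g-\nabla f(p)|\le2\sigma$. It then intersects the body with the halfspace $\{x':\langle g,x'-p\rangle\le0\}$. If $g=0$, it uses any halfspace with $p$ on its boundary.

By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a $(1-1/e)$-fraction of its volume. After $O(n\log(1/\sigma))$ rounds, the volume is thus less than $\sigma^n$ times that of the unit ball. So some point $x'=(1-\sigma)x^*+\sigma v$ with $|v|\le1$ has been removed. In the round that removed it, $\langle g,x'-p\rangle\ge0$, and hence
$$f(p)\le f(x')-\langle\nabla f(p),x'-p\rangle\le f(x')+4\sigma\le\min f+2\sigma^2+4\sigma.$$
The value at the point probed in that round is at most $3\sigma$ larger. Finally, the method walks to the best of the probed points, which loses at most another $3\sigma$. It ends at a point of value at most $\min f+\varepsilon$.

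For $f\in\mathcal F_n(\kappa)$ we restart. Suppose $x^*$ is known to lie within distance $\Delta$ of the current point $\bar x$. Apply the procedure to $x\mapsto f(\bar x+\Delta x)/\Delta^2$ with $\varepsilon=1/(2\kappa^3)$. By strong convexity, it ends within distance $\sqrt{2\kappa\varepsilon}\,\Delta=\Delta/\kappa$ of $x^*$. So $\lceil b/\log_2\kappa\rceil$ runs reduce the distance to $2^{-b}$. This proves the following theorem.

**Theorem 7.** *Let $n\ge4$. There are hit-and-run methods with at most two $f$-evaluations per step that achieve*

- *$\mathsf E[S_\varepsilon]=O\bigl(n^2\log(1/\varepsilon)\log(n/\varepsilon)\bigr)$ for all $f\in\mathcal F_n(\infty)$, given $0<\varepsilon\le\frac12$;*
- *$\mathsf E[T_b]=O\bigl(n^2(b+\log\kappa)\log\kappa\bigr)$ for all $f\in\mathcal F_n(\kappa)$ and $b\ge1$, given $\kappa\ge n$.*

If the directions could be chosen, walking and probing would each take $n$ steps along the coordinate axes. The two bounds would then become $O(n^2\log(1/\varepsilon))$ and $O(n^2(b+\log\kappa))$. With uniformly random directions, the additional logarithm is necessary.

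**Corollary 8.** *There is an absolute constant $C$ such that the following holds for $n\ge4$ and $\eta>0$. The infima are over all hit-and-run methods, and the implied constants depend only on $\eta$.*

(a) *If $\kappa\ge Cn^{3+\eta}$ and $b\ge\log_2\kappa$, then*
$$\inf\ \sup_{f\in\mathcal F_n(\kappa)}\mathsf E[T_b]=\Theta(b\,n^2\log\kappa).$$

(b) *If $0<\varepsilon\le n^{-3-\eta}/C$, then*
$$\inf\ \sup_{f\in\mathcal F_n(\infty)}\mathsf E[S_\varepsilon]=\Theta\bigl(n^2\log^2(1/\varepsilon)\bigr).$$

*Proof.* The upper bounds follow from Theorem 7. The lower bound in (a) follows from Theorem 6(b), because $\ln(\kappa/n^3)\ge\frac\eta{3+\eta}\ln\kappa$.

For (b), apply Theorem 6(a) with $\kappa=\sqrt{n^3/\varepsilon}$ and $2^b=\kappa/n^3=(\varepsilon n^3)^{-1/2}$. Its hypotheses hold if $C$ is large enough. It gives a lower bound of order $n^2\ln^2(1/(\varepsilon n^3))$, and $\ln(1/(\varepsilon n^3))\ge\frac\eta{3+\eta}\ln(1/\varepsilon)$. ∎

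## 5 Discussion and Conclusion

The rate $1-\Theta(1/n)$ describes how fast hit-and-run can approach a point that it already knows. When the optimum must be found and $\kappa\ge Cn^{3+\eta}$, the best worst-case cost per halving, over at least $\log_2\kappa$ halvings, is larger by a factor of order $n\log\kappa$. The factor $n$ counts the places that must be inspected at each scale. The factor $\log\kappa$ reflects the precision with which each place must be reached.

The lower bound holds however elaborate the line search is, and two evaluations per line already attain it. In this range, effort spent on the line search can therefore gain only a constant factor in the worst-case number of steps, whereas control over the directions gains a factor of order at least $\log\kappa$. Theorem 7 concerns steps and evaluations only. It ignores the cost of computing centroids.

The order $bn$ in the exponent of Theorem 6(b) cannot be improved in general. A uniformly random point of the ball of radius 2 lies within $2^{-b-1}$ of $x^*$ with probability $2^{-(b+2)n}$. Walking to within $2^{-b-1}$ of that point takes $O(bn)$ steps with probability at least $\frac12$.

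Our lower bound does not cover $\kappa<Cn^3$, and the two bounds need not match when $\kappa=n^{3+o(1)}$. The threshold $n^3$ arises because the valley must be narrower than the typical gap, of order $1/n$, between the offsets, while the strong convexity is of order $1/n$. We leave open whether another construction gives $\Omega(n^2\log\kappa)$ steps per halving already for $\kappa\ge n^{2+\eta}$.
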